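# *One Ticket, Every Quantizer*: The Width Needed to Win All Three Prizes with a Single Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffenderfer & Kailkhura (2021) proposed that a wide random network contains subnetworks that are accurate, need no training, and are robust to quantization. Their theorem and its successors fix the number format before choosing the mask, so they do not show that any one subnetwork survives a change of format. We reverse the order:

*How wide must a random network be for a single pruning mask to approximate a target, however its weights are quantized afterwards?*

For targets of width $n$ and fixed depth, and error $\varepsilon$, the answer is $n/\varepsilon$ up to logarithmic factors. At this width one mask works at full precision, after binarization, and under every symmetric monotone quantizer that meets a mild non-degeneracy condition. Conversely, width $\Omega\big(n/(\varepsilon\log^4(n/\varepsilon))\big)$ is necessary **at every depth**, even if only the last layer is quantized, to two bits with an unknown step size. Polylogarithmic over-parameterization, which suffices for the first two prizes, therefore cannot win this form of the third. The cost comes from the unknown step size. On a fixed dyadic grid, polylogarithmic over-parameterization gives one mask for all bit-widths, and that mask can even compute different prescribed networks at different bit-widths.

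## 1 Introduction

A random network can be pruned to high accuracy without changing any weight (Zhou et al., 2019; Ramanujan et al., 2020). For a fixed number format, this *strong lottery ticket* phenomenon is well understood. Logarithmic over-parameterization suffices for real weights (Pensia et al., 2020) and for weights on a fixed grid (Kumar & Natale, 2025; 2026). Polylogarithmic over-parameterization in width and depth suffices for binary weights (Sreenivasan et al., 2022). Appendix D reviews related work.

The Multi-Prize Lottery Ticket Hypothesis of Diffenderfer & Kailkhura (2021) awards accuracy, freedom from training and robustness to quantization to the *same* subnetwork. Their algorithm **biprop** is motivated accordingly, by comparing a pruned real-valued network with its own binarization. Their existence theorem, however, concerns only the binary network. It says nothing about the same mask at full precision, or at two or eight bits.

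The distinction matters because a deployed model is often quantized with a bit-width and step size chosen after the model is fixed (Shkolnik et al., 2020). The usual subset-sum constructions offer no protection, since they rely on the low-order digits that a quantizer erases. We therefore study the following question.

> **Single-Ticket Question.** *How much over-parameterization does a random real-valued network need in order to contain one subnetwork that stays $\varepsilon$-close to a target under every choice of weight quantizer?*

**Contributions.** First, we construct such subnetworks by matching the *distribution* of the retained weights instead of their sum. Next, we prove a lower bound that matches the construction in $n$ and $\varepsilon$ up to logarithms. It holds for arbitrary earlier layers, even trained ones, so it cannot be obtained by counting parameters. Finally, we show that the cost becomes polylogarithmic when only the bit-width is unknown.

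**Results.** The table lists widths for a dense target of depth $\ell$ and width $n$, omitting the failure probability.

| Reference | Formats served by one mask | Depth | Width |
|---|---|---|---|
| Diffenderfer & Kailkhura (2021), Thm. 2 | binary | $2\ell$ | $\tilde O(\ell n^3/\varepsilon)$ |
| Pensia et al. (2020) | full precision | $2\ell$ | $O(n\log(n\ell/\varepsilon))$ |
| Sreenivasan et al. (2022) | binary | $O(\ell\log(n\ell/\varepsilon))$ | $O(n\log^2(n\ell/\varepsilon))$ |
| **Theorem 1** | all admissible quantizers | $2\ell$ | $\tilde O(\ell n/\varepsilon)$ |
| **Theorem 2** | two bits, all step sizes | any | $\tilde\Omega(n/\varepsilon)$ |
| **Theorem 3** | all bit-widths, fixed grid | $O(\ell\log(n\ell/\varepsilon))$ | $O(n\log^7(n\ell/\varepsilon))$ |

The first row is the formal bound of that paper with row sparsity $s=n$; its informal statement has $n^{3/2}$. The first and fourth rows assume target entries of size $O(1/\sqrt n)$. At depth $4\ell$ we do not need this assumption.

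## 2 Tickets for Every Quantizer: Theory and Algorithms

Let $\sigma$ be the ReLU and let $\|\cdot\|$ denote the Euclidean or spectral norm. A *target* is a network
$$F(x)=W^{(\ell)}\sigma\big(W^{(\ell-1)}\cdots\sigma(W^{(1)}x)\big)$$
whose matrices have at most $n$ rows and columns and satisfy $\|W^{(j)}\|\le1$. For $\beta\ge1$, it is *$\beta$-flat* if all entries have magnitude at most $\beta/\sqrt n$.

The random network has matrices $U^{(j)}$ whose entries are i.i.d. copies of a symmetric random variable $w$ without atoms, for example a Gaussian. Given 0/1 masks $M^{(j)}$, entrywise quantizers $Q^{(j)}$ and scalar gains $\alpha^{(j)}$, the *quantized subnetwork* $\tilde F$ is the ReLU network with matrices
$$\alpha^{(j)}\,M^{(j)}\odot Q^{(j)}(U^{(j)}).$$
It *$\varepsilon$-approximates* $F$ if $\|\tilde F(x)-F(x)\|\le\varepsilon$ whenever $\|x\|\le1$. Activations are not quantized. The letters $c$ and $C$ denote positive absolute constants.

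Some restriction on quantizers is needed, since one could round every retained weight to zero. Fix $a>0$ with $p:=\mathbb P(a\le w\le2a)>0$. Call $Q:\mathbb R\to\mathbb R$ *admissible* if it is odd, non-decreasing, and
$$0<Q(2a)\le4Q(a).$$
The identity and the sign function are admissible. So is every symmetric uniform quantizer that does not round $a$ to zero, whatever its bit-width, step size and clipping level.

### 2.1 Answering the Single-Ticket Question

**Theorem 1** (Informal Statement of Theorem 4). *For every $O(1)$-flat target, a random network of depth $2\ell$ and width $\tilde O(\ell n/\varepsilon)$ has, with high probability, one set of masks that $\varepsilon$-approximates the target under all admissible quantizers. Different layers may use different quantizers.*

*Sketch of Proof.* Each target weight is represented by parallel paths of length two. A path with weights $(u,v)$ contributes $Q(u)Q'(v)$. A monotone function is a mixture of threshold functions, so it suffices to retain a set of points $(u,v)$ with small discrepancy on rectangles. From $O(r)$ random points we select such a set with relative error $\tilde O(1/r)$, whereas independent sampling would give $r^{-1/2}$. We arrange that the bias of the selection only rescales the columns of the target. The remaining errors are conditionally independent and have small spectral norm. Appendix A gives the details. ∎

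The gain is explicit:
$$\alpha(Q)=\gamma/\bar Q,\qquad \bar Q=\mathbb E[\,Q(w)\mid a\le w\le 2a\,],\tag{1}$$
where $\gamma$ depends on neither $Q$ nor the target's weights. Scale $w$ and $a$ so that the full-precision gain is $1$. Then pruning alone approximates $F$, and the binary gain is the mean magnitude of the weights eligible to be kept. This is the population analogue of the **biprop** gain $\|M\odot U\|_1/\|M\|_1$.

For the converse, consider the two-bit uniform quantizers with step size $t>0$, rescaled to have levels $\pm1,\pm3$:
$$Q_t(u)=\operatorname{sign}(u)\big(1+2\cdot\mathbf 1\{|u|>t\}\big).$$
All of them are admissible.

**Theorem 2** (Informal Statement of Theorem 5). *Suppose a network with a pruned random last layer $\varepsilon$-approximates an orthogonal map of $\mathbb R^n$ whenever that layer is quantized by any $Q_t$, with the best gain for each $t$. Then, with high probability, its last hidden layer has width $\tilde\Omega(n/\varepsilon)$. The earlier layers may be arbitrary.*

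*Sketch of Proof.* As $t$ decreases, the weights jump from $\pm1$ to $\pm3$ one at a time, while the output stays nearly proportional to the target. This splits the weights by magnitude into about $1/\varepsilon$ slices, each of which computes roughly a multiple of the target. Every output can thus be read from each of about $1/\varepsilon$ disjoint random sets of neurons. If the width is much less than $n/\varepsilon$, we show that the number of neurons in each readout can be halved at almost no loss of accuracy. After logarithmically many halvings the readouts are empty, which is impossible. See Appendix B. ∎

Now let $w$ be uniform on $[-1,1]$. Let $R_b$ divide $[-1,1]$ into $2^b$ equal cells and round to cell midpoints, and let $R_\infty$ be the identity. Thus $R_1$ is binarization and $R_2=Q_{1/2}/4$.

**Theorem 3** (Informal Statement of Theorem 6). *Let $D\approx m+\log(n\ell/\varepsilon)$. With high probability, a random network of depth $O(\ell D)$ and width $O(nD^7)$ has the following property. For any targets $F_1,\dots,F_m$, one set of masks $\varepsilon$-approximates $F_{\min(b,m)}$ under $R_b$, for every $b\in\{1,2,\dots,\infty\}$.*

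*Sketch of Proof.* Each path has a sequence of values, one for each bit-width. The binary digits of a uniform weight are independent, so these sequences point in all directions of a suitable normed space. We use depth to make copies of each input at scales $1,2,4,\dots$. Going down the scales, we halve the error at all bit-widths together. See Appendix C. ∎

### 2.2 Finding the Tickets

Given the target and the law of $w$, the masks of Theorem 1 can be found in randomized polynomial time. Algorithm 1 treats one target matrix. It uses the quantile
$$\xi(u)=\mathbb P(w\ge|u|\mid a\le w\le2a).$$

> **Algorithm 1: Pruning two layers for all quantizers**
>
> **Input:** a matrix $W$ with entries bounded by $\mu$, random first and second layers $V$ and $U$, and an integer $r$. Put $\epsilon_{ij}=1$ if $W_{ij}\ge0$ and $\epsilon_{ij}=-1$ otherwise.
>
> 1. Assign a separate group of $\lceil8r/p^2\rceil$ hidden neurons to each pair $(j,\tau)$, where $j$ is an input and $\tau=\pm1$.
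> 2. For $h$ in group $(j,\tau)$, keep $V_{hj}$ if $\tau V_{hj}\in[a,2a]$.
> 3. For each output $i$ and each group $(j,\tau)$:
>    - Take the first $4r$ neurons $h$ of the group for which both $\tau V_{hj}$ and $\tau\epsilon_{ij}U_{ih}$ lie in $[a,2a]$.
>    - Apply Lemma 1 to the points $z_h=(\xi(U_{ih}),\xi(V_{hj}))$, obtaining weights $\pi_h$.
>    - Round the numbers $\pi_h|W_{ij}|/\mu$ to $\chi_h\in\{0,1\}$ by Lemma 2, with fresh randomness. Keep $U_{ih}$ if $\chi_h=1$.
> 4. Prune all other weights.

## 3 Discussion and Implications

A single ticket can win all three prizes under every admissible weight quantizer. For targets of fixed depth, the optimal over-parameterization factor is $1/\varepsilon$ up to logarithms.

**Algorithmic.** The derivation of **biprop** bounds the error of a ticket using the distance between its real and binarized weights. Our construction does not try to make that distance small. The individual rounding errors may be a constant fraction of the weights, but they cancel.

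**Theoretical.** For $\varepsilon\le n^{-\Omega(1)}$, Theorems 2 and 3 separate two kinds of robustness exponentially. An unknown bit-width costs a factor $\operatorname{polylog}(1/\varepsilon)$, and an unknown step size costs $\varepsilon^{-1+o(1)}$. The lower bound is informative when $1/\varepsilon\gg\log^4n$. We have not determined the optimal dependence on $\ell$ or the optimal logarithmic factors.

**Practical.** Theorem 3 shows that a ticket's behavior at one precision need not constrain its behavior at another, so a mask should be tested in the format in which it will run. Theorem 2 identifies an advantage of signed-constant initialization, for which every $Q_t$ acts as a scalar and the obstruction disappears. These are worst-case statements, and we report no experiments.

## A Existence of One Subnetwork for All Admissible Quantizers

Fix an integer $L\ge1$ and put $J=(L+1)^2$. On $[0,1)$, take the constant function $1$ and the $\{0,\pm1\}$-valued Haar functions of all dyadic intervals of length at least $2^{1-L}$. Let $\mathcal H$ consist of their $4^L$ tensor products on $[0,1)^2$. These are orthogonal, and exactly $J$ of them are nonzero at each point.

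A *grid box* is a set $B=[0,s)\times[0,t)$, where $s,t\in[0,1]$ are multiples of $2^{-L}$. The Haar expansion of $\mathbf 1_{[0,s)}$ uses at most one function per scale, with coefficient in $[-1,1]$. Hence
$$\mathbf 1_B=|B|+\sum_{\psi\in\mathcal H\setminus\{1\}}c_\psi\psi,\qquad|c_\psi|\le1,\tag{2}$$
with at most $J-1$ nonzero coefficients $c_\psi$.

The first lemma is a fractional form of the Haar thinning strategy of Dwivedi et al. (2019).

**Lemma 1.** *Let $z_1,\dots,z_{4r}$ be independent uniform points of $[0,1)^2$. A deterministic rule produces weights $\pi_h\in[0,1]$ such that, with probability at least $1-2^{-L}$, every grid box satisfies*
$$\Big|\sum_{h:\,z_h\in B}\pi_h-r|B|\Big|\le32J^2L.$$

*Proof.* Define successively
$$\omega_h=\frac12-\frac1{4J}\sum_{\psi\ne1}\operatorname{sign}(d_{\psi,h-1})\,\psi(z_h)\in\Big[\frac14,\frac34\Big],\qquad d_{\psi,h}=\sum_{h'\le h}\omega_{h'}\psi(z_{h'}).$$
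Fix $\psi\neq1$, and let $A=\int\psi^2$ and $\lambda=1/(8J)$. Condition on the first $h-1$ points and write $d=d_{\psi,h-1}$. The increment $X=\omega_h\psi(z_h)$ satisfies $|X|\le1$ and $\mathbb EX^2\le A$. By orthogonality, $\mathbb EX=-2\lambda A\operatorname{sign}(d)$. Taylor's theorem and $|\sinh|\ge\cosh-1$ give
$$\begin{aligned}\mathbb E\cosh\lambda(d+X)&\le\cosh\lambda d+A\lambda^2\big(\cosh\lambda d-2|\sinh\lambda d|\big)\\&\le(1-A\lambda^2)\cosh\lambda d+2A\lambda^2.\end{aligned}$$
By induction, $\mathbb E\cosh\lambda d_{\psi,4r}\le2$. Thus $|d_{\psi,4r}|\le32JL$ for all $\psi\ne1$, except with probability $4^L\cdot4e^{-4L}\le2^{-L}$.

Since $\sum_h\omega_h\ge r$, we can scale the $\omega_h$ down to weights $\pi_h$ with sum $r$. The claim follows from (2). ∎

The second lemma is the rounding of Beck & Fiala (1981), with mean-zero steps.

**Lemma 2.** *For any finite family of points $z_h\in[0,1)^2$ and numbers $x_h\in[0,1]$, there are random $\chi_h\in\{0,1\}$ with $\mathbb E\chi_h=x_h$ such that every grid box always satisfies $|\sum_{h:\,z_h\in B}(\chi_h-x_h)|\le J^2$.*

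*Proof.* Start from $\chi=x$. Call $h$ *floating* if $0<\chi_h<1$. Call $\psi\in\mathcal H$ *active* if it is nonzero at more than $J$ floating points. By double counting, there are fewer active functions than floating points, as long as a floating point remains. So some nonzero vector $v$, supported on floating indices, satisfies $\sum_hv_h\psi(z_h)=0$ for all active $\psi$.

Move along $v$ or $-v$ until another coordinate reaches $0$ or $1$, choosing the two probabilities so that the step has mean zero. Repeat until no index floats. The sum $\sum_h(\chi_h-x_h)\psi(z_h)$ is zero while $\psi$ is active, and changes by at most $J$ afterwards. Apply (2). ∎

We can now approximate one layer.

**Lemma 3.** *Let $W$ have at most $n$ rows and columns, $\|W\|\le1$, and entries bounded by $\mu=\beta/\sqrt n$. Let $r\ge L$, $k=2n\lceil8r/p^2\rceil$ and $\gamma=\sqrt{\mu/r}$. Let $V,U$ be random layers with $k$ hidden neurons. With probability at least $1-8n^2k^22^{-L}$, Algorithm 1 gives masks $M',M$ such that*
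$$\Big\|\alpha(Q)\big(M\odot Q(U)\big)\,\sigma\Big(\alpha(Q')\big(M'\odot Q'(V)\big)x\Big)-Wx\Big\|\le C\Big(\frac{\beta L^6}r+2^{-L}\Big)\|x\|$$
*for all admissible $Q,Q'$ and all $x$.*

*Proof.* **Step 1: a single entry.** Fix $(i,j,\tau)$. Each neuron of the group qualifies in line 3 independently with probability $p^2$. By the Chernoff bound, fewer than $4r$ qualify with probability at most $e^{-r}\le2^{-L}$. Given the qualifying set, the points $z_h$ are independent and uniform. Say that $(i,j,\tau)$ *fails* if too few neurons qualify or the conclusion of Lemma 1 fails. This has probability at most $2\cdot2^{-L}$.

Fix $\tau$ and a grid box $B$. Put $\theta_{ij}=W_{ij}/\mu$ and
$$\Pi_{ij}=\sum_{h:\,z_h\in B}\pi_h,\qquad N_{ij}=\epsilon_{ij}\sum_{h:\,z_h\in B}\chi_h.$$
If $(i,j,\tau)$ fails, define instead $\Pi_{ij}=r|B|$ and $N_{ij}=\theta_{ij}r|B|$. In every case,
$$\big|\Pi_{ij}-r|B|\big|\le32J^2L,\qquad|N_{ij}-\theta_{ij}\Pi_{ij}|\le J^2,\qquad\mathbb E[N_{ij}\mid U,V]=\theta_{ij}\Pi_{ij}.$$

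**Step 2: the spectral norm.** The variable $\Pi_{ij}$ is a function of $V$ and $(\epsilon_{ij}U_{ih})_h$, and it is the same function for every $i$. Since $w$ is symmetric, $d_j:=\mathbb E[\Pi_{ij}\mid V]$ does not depend on $i$. Hence the matrix $N^\tau(B)=(N_{ij})$ satisfies
$$N^\tau(B)=\mu^{-1}W\operatorname{diag}(d_j)+E,$$
where, given $V$, the entries of $E$ have mean zero and are bounded by $\Delta=65J^2L$. They are also independent given $V$, because they use disjoint entries of $U$ and independent roundings.

For unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(|y^\top Ex|>t)\le2e^{-t^2/2\Delta^2}$. Using $1/4$-nets of size at most $9^n$, we get
$$\mathbb P(\|E\|>2t)\le2\cdot81^ne^{-t^2/2\Delta^2}.$$
Take $t=C\Delta\sqrt{nL}$ and a union bound over $\tau$ and $B$. Except with probability $2^{-L}$, all $\tau$ and $B$ satisfy
$$\Big\|\frac\mu rN^\tau(B)-|B|\,W\Big\|\le\frac\Delta r+\frac{2\mu t}r\le\frac{C\beta L^6}r=:\eta.\tag{3}$$

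We also require that the quantiles of all weights with magnitude in $[a,2a]$ lie in distinct cells of the grid of mesh $2^{-L}$. This fails with probability at most $2n^2k^22^{-L}$. Assume from now on that this separation holds, that (3) holds, and that no triple fails. The excluded probability is at most $8n^2k^22^{-L}$.

**Step 3: all quantizers.** Since $Q$ and $Q'$ are odd, the subnetwork computes
$$\frac{\mu}{r\bar Q\bar Q'}\sum_{\tau=\pm1}\tau A^\tau\sigma(\tau x),\qquad A^\tau_{ij}=\epsilon_{ij}\sum_h\chi_h\,Q(|U_{ih}|)\,Q'(|V_{hj}|),$$
where the last sum is over the neurons used for $(i,j,\tau)$.

Let $s(y)=\mathbb P(Q(w)>y\mid a\le w\le2a)$. For $|u|\in[a,2a]$,
$$Q(|u|)=\int_0^{Q(2a)}\mathbf 1\{Q(|u|)>y\}\,dy,\qquad\bar Q=\int_0^{Q(2a)}s(y)\,dy.$$
By monotonicity, $Q(|u|)>y$ implies $\xi(u)\le s(y)$, and $Q(|u|)\le y$ implies $\xi(u)\ge s(y)$. The cell containing $s(y)$ holds at most one quantile. So on the weights present, the condition $Q(|u|)>y$ is equivalent to $\xi(u)<\hat s(y)$, for a grid point $\hat s(y)$ within $2^{-L}$ of $s(y)$.

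Define $s'$ and $\hat s'$ from $Q'$ in the same way. Then
$$A^\tau=\int_0^{Q(2a)}\!\!\int_0^{Q'(2a)}N^\tau\big([0,\hat s(y))\times[0,\hat s'(y'))\big)\,dy'\,dy.$$
By (3) and the bounds $Q(2a)\le4\bar Q$ and $Q'(2a)\le4\bar Q'$,
$$\Big\|\frac{\mu}{r\bar Q\bar Q'}A^\tau-W\Big\|\le16(\eta+2^{1-L}).$$
The lemma follows from $x=\sigma(x)-\sigma(-x)$ and $\|\sigma(x)\|+\|\sigma(-x)\|\le\sqrt2\|x\|$. ∎

**Lemma 4.** *Let $\varepsilon\le1$. In a target $F$, replace each $W^{(j)}$ by a map $B_j$ with $\|B_j(x)-W^{(j)}x\|\le\frac\varepsilon{2\ell}\|x\|$ for all $x$. The resulting network $\varepsilon$-approximates $F$.*

*Proof.* For $\|x\|\le1$, the target's activations have norm at most $1$. The error after $j$ layers therefore satisfies $\eta_j\le\eta_{j-1}+\frac\varepsilon{2\ell}(1+\eta_{j-1})$. Hence $\eta_\ell\le e^{\varepsilon/2}-1\le\varepsilon$. ∎

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$ and let $F$ be a $\beta$-flat target. Consider a random network of depth $2\ell$ whose even-numbered hidden layers have the widths of $F$ and whose odd-numbered hidden layers have width at least*
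$$\frac{C\beta\ell n}{p^2\varepsilon}\log^6\frac{2\beta\ell n}{p\varepsilon\delta}.$$
*With probability at least $1-\delta$, there are masks such that, for all admissible $Q^{(1)},\dots,Q^{(2\ell)}$, the quantized subnetwork with gains (1) $\varepsilon$-approximates $F$.*

*For an arbitrary target, the same holds at depth $4\ell$ with $\beta=C\sqrt{\log2n}$. In this case the even-numbered hidden layers have width at most $2n$, and every fourth gain is doubled.*

*Proof.* Take $L=\lceil C\log(2\beta\ell n/(p\varepsilon\delta))\rceil$ and $r=\lceil C\beta\ell L^6/\varepsilon\rceil$, and prune surplus neurons. For large $C$, Lemma 3 gives relative error $\varepsilon/(2\ell)$ for each target matrix, with failure probability at most $\delta/\ell$. Lemma 4 proves the first claim.

Now let $W$ be any target matrix, with $d\le n$ columns. Let $H\in\mathbb R^{n\times d}$ be uniformly random with orthonormal columns. Each entry of $H$ or $WH^\top$ is a coordinate of a uniform unit vector in $\mathbb R^n$, multiplied by a number in $[0,1]$. By concentration on the sphere, we can fix $H$ so that all these entries have magnitude at most $C\sqrt{\log(2n)/n}$. The matrices
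$$W_1=\frac1{\sqrt2}\begin{bmatrix}H\\-H\end{bmatrix},\qquad W_2=\frac1{\sqrt2}\begin{bmatrix}WH^\top&-WH^\top\end{bmatrix}$$
have norm at most $1$, and $Wx=2W_2\sigma(W_1x)$. Apply Lemma 3 to each, with $2n$ in place of $n$, relative error $\varepsilon/(12\ell)$ and failure probability $\delta/(2\ell)$. The resulting four layers approximate $W$ with relative error $\varepsilon/(2\ell)$, and Lemma 4 applies. ∎

## B A Width Lower Bound at Every Depth

Throughout this section $n\ge2$ and $0<\varepsilon\le1/300$. Put
$$N=n/\varepsilon,\qquad G=\lfloor1/(300\varepsilon)\rfloor,\qquad L=\lceil64\log_2N\rceil.$$
We assume $1\le k\le cN/\log^4N$ for a sufficiently small $c$. In particular, $N$ is large. Also $nG\ge N/600$, so $nG/(kL^4)$ exceeds any prescribed constant.

Let $U\in\mathbb R^{n\times k}$ be a random layer. Let $\zeta_{ih}$ be the distribution function of $|w|$ evaluated at $|U_{ih}|$. These variables are independent and uniform on $[0,1)$. Divide $[0,1)$ into $\lceil N^5\rceil$ equal cells, and call $U$ *separated* if no cell contains two of them. Since $nk\le N^2$, separation fails with probability at most $1/(2N)$.

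A *slicing* is a list of disjoint intervals $I_1,\dots,I_G$, each a union of cells and of length at most $1/G$. It defines the sets
$$S_{ig}=\{h\in[k]:\zeta_{ih}\in I_g\}.$$
An *$s$-sparse decoder* for a slicing consists of:

- row vectors $z_{ig}\in\{0,\pm1\}^k$ for $i\in[n]$ and $g\in[G]$, where $z_{ig}$ is supported in $S_{ig}$ and has at most $s$ nonzero entries;
- a matrix $V\in\mathbb R^{k\times n}$;
- an orthogonal projection $P\in\mathbb R^{n\times n}$.

Its *rank* is the rank of $P$. With $e_i$ the standard basis row vectors, its *loss* is
$$\frac1{nG}\sum_{i,g}\|(z_{ig}V-e_i)P\|^2.$$

We first show that a robust ticket yields a decoder.

**Lemma 5.** *Let $U$ be separated. Suppose a mask $M$ and a matrix $\Phi\in\mathbb R^{k\times n}$ satisfy*
$$\min_{\alpha\in\mathbb R}\big\|\alpha\,(M\odot Q_t(U))\Phi-I\big\|_F\le\varepsilon\sqrt n\quad\text{for all }t>0.\tag{4}$$
*Then some slicing has a $k$-sparse decoder of rank $n$ and loss at most $1/16$. Moreover, $k\ge\max(n,G)/2$.*

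*Proof.* Put $Y(t)=(M\odot Q_t(U))\Phi$ and $\lambda(t)=\operatorname{tr}Y(t)/n$. Project the matrix in (4) onto the span of $I$ and onto its orthogonal complement. This gives $|\alpha\lambda-1|\le\varepsilon$ and $|\alpha|\,\|Y-\lambda I\|_F\le\varepsilon\sqrt n$. Hence $\lambda(t)\ne0$ and
$$\|Y(t)-\lambda(t)I\|_F\le2\varepsilon|\lambda(t)|\sqrt n.\tag{5}$$
Rescale $\Phi$ so that $\lambda=1$ for large $t$. Then $\lambda=3$ for small $t$.

As $t$ decreases, $Y(t)$ changes in one row at a time. Let $\lambda,\lambda'$ be consecutive values of $\lambda(t)$. Applying (5) to the $n-1$ unchanged rows gives
$$|\lambda-\lambda'|\sqrt{n-1}\le2\varepsilon(|\lambda|+|\lambda'|)\sqrt n,$$
so $|\lambda-\lambda'|\le6.5\,\varepsilon|\lambda|$. Thus $\lambda$ stays positive, and a jump from a value below $2$ has size at most $13\varepsilon$.

For $g=0,\dots,2G$, choose $t_g$ in the first interval of constancy of $Q_t(U)$, as $t$ decreases, on which $\lambda\ge1+g/(2G)$. By (5),
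$$\big\|Y(t_g)-\big(1+\tfrac g{2G}\big)I\big\|_F\le18\varepsilon\sqrt n.$$
For $g\ge1$, the matrix $Z_g=\frac12M\odot\big(Q_{t_g}(U)-Q_{t_{g-1}}(U)\big)$ has entries in $\{0,\pm1\}$ and is supported where $t_g<|U_{ih}|\le t_{g-1}$. With $V=4G\Phi$,
$$\|Z_gV-I\|_F\le72G\varepsilon\sqrt n\le\sqrt n/4.$$
By separation, the values $\zeta_{ih}$ on these $2G$ supports lie in disjoint intervals made of cells. At least $G$ of the intervals have length at most $1/G$. Keep $G$ such intervals, use the rows of their matrices $Z_g$, and take $P=I$. The loss is at most $1/16$.

Since $Z_gV$ has rank at most $k$, the loss is at least $1-k/n$. For each $i$, at most $k$ of the disjointly supported vectors $z_{ig}$ are nonzero, so the loss is also at least $1-k/G$. This proves the last claim. ∎

We use two tools. The first is Theorem 3.1 of Batson et al. (2012), applied on the range of $\Gamma$.

**Lemma 6** (Batson, Spielman & Srivastava). *Let $y_1,\dots,y_m\in\mathbb R^d$ be row vectors, let $\Gamma=\sum_jy_j^\top y_j$, and let $L>1$ be an integer. There are weights $\omega_j\ge0$, at most $L^2d$ of them nonzero, with*
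$$\Gamma\preceq\sum_j\omega_jy_j^\top y_j\preceq\Big(\frac{L+1}{L-1}\Big)^2\Gamma.$$

The second is the minimal-fragment argument of Park & Pham (2024), which builds on Alweiss et al. (2021). For a family $\mathcal F$ of subsets of $[k]$ and a set $A$, let $\mathcal F^A$ be the family of inclusion-minimal members of $\{S\setminus A:S\in\mathcal F\}$.

**Lemma 7.** *Suppose all members of $\mathcal F$ have size at most $s$. If $A$ contains each element independently with probability $q$, then $\mathbb E\sum_{T\in\mathcal F^A}q^{|T|}\le2^s$.*

*Proof.* Let $\nu$ be the law of $A$. For $T\in\mathcal F^A$ we have $\nu(A)q^{|T|}\le\nu(A\cup T)$. It suffices to show that each set $X$ equals $A\cup T$ for at most $2^s$ such pairs $(A,T)$.

If there is one such pair, then $X$ contains a member of $\mathcal F$. Fix one, $S_X$. For any such pair, $S_X\setminus A\subseteq T$, and minimality gives $T=S_X\setminus A\subseteq S_X$. So there are at most $2^s$ choices of $T$, and $T$ determines $A=X\setminus T$. ∎

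The next lemma is the main step.

**Lemma 8.** *Suppose $k\ge\max(n,G)/2$. With probability at least $1-1/(2N)$, the following holds for every slicing and every $1\le s\le k$. If there is an $s$-sparse decoder with rank $\rho$ and loss $\eta\le1$, then there is an $\lfloor s/2\rfloor$-sparse decoder with rank at least $\rho-n/L$ and loss at most $\eta+8/L$.*

*Proof.* Steps 1 and 2 define the good event. Steps 3 and 4 use it.

**Step 1: short records.** An *$s$-record* consists of an integer $0\le\rho\le n$ and a list of at most $3kL^2$ triples $(i,z,\omega)$. Here $i\in[n]$, the vector $z\in\{0,\pm1\}^k$ is $s$-sparse, and $\omega\in(0,N^2]$ is a multiple of $1/L$. There are at most $\exp(CskL^3)$ such records. Since $G\le2k$, there are at most $\exp(CkL)$ slicings.

For each record, fix a pair $(V_*,P_*)$ minimizing
$$\sum_{(i,z,\omega)}\omega\,\|(zV-e_i)P\|^2\tag{6}$$
over all matrices $V$ and orthogonal projections $P$ of rank $\rho$. The minimum exists, because a least-squares solution $V$ for $P=I$ is optimal for every $P$, and the projections form a compact set.

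For $i\in[n]$ and $j\in[L]$, let $\mathcal F_{ij}$ be the family of supports of all $s$-sparse $z\in\{0,\pm1\}^k$ with
$$\|(zV_*-e_i)P_*\|^2\le j/L.$$
Put $q=n/(3kL)<1$. By Lemma 7 and two applications of Markov's inequality, we can fix $A\subseteq[k]$ with
$$|A|\le n/L,\qquad\sum_{i,j}\ \sum_{T\in\mathcal F_{ij}^A}q^{|T|}\le3nL2^s.\tag{7}$$
All these choices depend only on the record, and not on $U$.

**Step 2: few slices contain a large fragment.** Fix a record and a slicing. Let $\mathcal T_i$ consist of the sets in $\bigcup_j\mathcal F_{ij}^A$ of size greater than $s/2$. Call $(i,g)$ *bad* if $S_{ig}$ contains a member of $\mathcal T_i$.

For small $c$ we have $qG\ge324L^2$. Every $T\in\mathcal T_i$ is nonempty and has size greater than $s/2$, so $(qG)^{-|T|}\le6^{-s}/(9L^2)$. By (7),
$$\Sigma:=\sum_{i,g}\ \sum_{T\in\mathcal T_i}G^{-|T|}\le\frac{nG}{3L}\,3^{-s}.$$
Let $m=\lceil nG/L\rceil$. Choose $m$ distinct pairs $(i,g)$, and a set $T\in\mathcal T_i$ for each. The probability that all the inclusions $T\subseteq S_{ig}$ hold is at most $\prod G^{-|T|}$. Indeed, either they constrain distinct independent variables $\zeta_{ih}$, or they place one variable in two disjoint intervals. Therefore
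$$\mathbb P(\text{at least $m$ pairs are bad})\le\frac{\Sigma^m}{m!}\le\Big(\frac{e\Sigma}m\Big)^m\le e^{-snG/L}.$$
A union bound over $s$, records and slicings gives failure probability at most
$$\sum_{s\ge1}\exp\big(CskL^3-snG/L\big)\le\sum_{s\ge1}e^{-snG/(2L)}\le\frac1{2N}.$$
Assume from now on that every record and slicing has fewer than $nG/L$ bad pairs.

**Step 3: compressing a decoder.** Take a decoder $((z_{ig}),V,P)$ as in the statement. Let $y_{ig}=(z_{ig},-e_i)\in\mathbb R^{k+n}$ and $\Gamma=\sum y_{ig}^\top y_{ig}$. Apply Lemma 6, and round the nonzero weights up to multiples of $1/L$. Since $L\ge10$, this gives
$$\Gamma\preceq\sum_{i,g}\omega_{ig}y_{ig}^\top y_{ig}\preceq(1+6/L)\Gamma.\tag{8}$$
At most $L^2(k+n)\le3kL^2$ weights are nonzero. Taking traces gives $\omega_{ig}\le2nG(k+1)\le N^2$. So $\rho$ and the triples $(i,z_{ig},\omega_{ig})$ with $\omega_{ig}>0$ form an $s$-record. Let $V_*,P_*,A$ be the objects attached to it.

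For any pair $(V,P)$ we have
$$(z_{ig}V-e_i)P=y_{ig}\begin{bmatrix}VP\\P\end{bmatrix}.$$
By (8), the weighted sum (6) thus lies between the unweighted sum over all $(i,g)$ and $1+6/L$ times that sum. Since $(V_*,P_*)$ minimizes (6), the numbers
$$\eta_{ig}=\|(z_{ig}V_*-e_i)P_*\|^2$$
have average at most $(1+6/L)\eta\le\eta+6/L$.

**Step 4: halving the supports.** Let $P'$ project onto the subspace of the range of $P_*$ that is orthogonal to the rows of $V_*P_*$ indexed by $A$. Then $\operatorname{rank}P'\ge\rho-n/L$ and $P_*P'=P'$. The rows of $V_*P'$ indexed by $A$ vanish.

If $(i,g)$ is bad or $\eta_{ig}>1$, put $z'_{ig}=0$. Its squared error is $\|e_iP'\|^2\le1$.

Otherwise, take the least $j\in[L]$ with $\eta_{ig}\le j/L$. Then $\operatorname{supp}z_{ig}\in\mathcal F_{ij}$, so some $T\in\mathcal F_{ij}^A$ lies in $\operatorname{supp}z_{ig}\subseteq S_{ig}$. Since $(i,g)$ is not bad, $|T|\le\lfloor s/2\rfloor$. By definition, $T=\operatorname{supp}z\setminus A$ for some $z\in\{0,\pm1\}^k$ with $\|(zV_*-e_i)P_*\|^2\le j/L$. Let $z'_{ig}$ be the restriction of $z$ to $T$. Then
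$$\|(z'_{ig}V_*-e_i)P'\|^2=\|(zV_*-e_i)P_*P'\|^2\le j/L\le\eta_{ig}+1/L.$$
The bad pairs contribute at most $1/L$ to the loss. So the decoder $((z'_{ig}),V_*,P')$ has loss at most $\eta+8/L$. ∎

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le1/300$ and*
$$k\le\frac{c\,n}{\varepsilon\log^4(n/\varepsilon)}.$$
*With probability at least $1-\varepsilon/n$, a random layer $U\in\mathbb R^{n\times k}$ satisfies the following. For every mask $M$, every map $\phi:\mathbb R^n\to\mathbb R^k$ and every orthogonal matrix $H$, there is $t>0$ such that*
$$\sup_{\|x\|\le1}\big\|\alpha\,(M\odot Q_t(U))\,\phi(x)-Hx\big\|>\varepsilon\quad\text{for all }\alpha\in\mathbb R.$$

*Proof.* If the conclusion fails, then (4) holds for the matrix $\Phi$ whose columns are the values of $\phi$ on the columns of $H^\top$. Assume that $U$ is separated. If $k<\max(n,G)/2$, Lemma 5 already gives a contradiction.

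Otherwise, assume also the event of Lemma 8. Start with the decoder from Lemma 5 and apply Lemma 8 exactly $\lfloor\log_2k\rfloor+1\le L/32$ times. The loss never exceeds $1/16+1/4$, and the rank stays at least $31n/32$. The final decoder is $0$-sparse, so its loss equals $\operatorname{rank}P/n\ge31/32$. This is a contradiction. The two excluded events have total probability at most $1/N=\varepsilon/n$. ∎

The map $\phi$ stands for all earlier layers and may depend on $U$. A normalized Hadamard matrix is a $1$-flat target, so Theorems 4 and 5 match in $n$ and $\varepsilon$ up to logarithmic factors.

## C One Subnetwork for All Bit-Widths of a Fixed Grid

A uniform weight on $[-1,1]$ can be written $w=\sum_{j\ge1}s_j2^{-j}$ with independent uniform signs $s_j$. Almost surely, $R_b(w)=\sum_{j\le b}s_j2^{-j}$.

Fix an integer $D\ge4$ and put $\Lambda=1600D$. On $\mathbb R^D$ define the norm
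$$\|y\|_*=\max_{1\le b\le D}2^b|y_b-y_{b-1}|,\qquad y_0=0.$$
The map $y\mapsto(2^b(y_b-y_{b-1}))_b$ is an isometry onto $\ell_\infty^D$. It sends $(R_b(w))_{b\le D}$ to $(s_1,\dots,s_D)$.

Call a sequence $(c_b)_{b\ge1}$ *regular* if $c_b\in[1/16,1]$ for all $b$ and $|c_b-c_{b-1}|\le6D2^{-b}$ for $b\ge2$. Write $c_\infty$ for its limit. Coordinatewise multiplication by a regular sequence, or by its reciprocal, has operator norm at most $\Lambda$ for $\|\cdot\|_*$. This follows from $|y_b|\le\|y\|_*$ and the identity
$$c_by_b-c_{b-1}y_{b-1}=c_b(y_b-y_{b-1})+(c_b-c_{b-1})y_{b-1}.$$
For the reciprocal, the resulting bound is $16+256\cdot6D\le\Lambda$.

**Lemma 9.** *Let $r=\lceil C_1D^5\rceil$ for a large absolute constant $C_1$. Fix regular sequences $(c_{h,b})_b$ for $h\in[r]$. Let $u_1,\dots,u_r$ be independent uniform weights, and put $y_h=(c_{h,b}R_b(u_h))_{b\le D}$. With probability at least $1-e^{-D}$, every $z$ with $\|z\|_*\le2D\Lambda$ is within $\|\cdot\|_*$-distance $D\Lambda$ of a subset sum of the $y_h$.*

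*Proof.* We have $\|y_h\|_*\le\Lambda$. Let $\varphi$ be a linear functional of dual norm $1$. Then $\varphi(y_h)=\sum_{j\le D}a_js_j$, where the $s_j$ are the digits of $u_h$. The bound on multiplication by the reciprocal gives $\sum_j|a_j|\ge1/\Lambda$. Hence
$$\mathbb E\,\varphi(y_h)^+\ge\tfrac12\max_j|a_j|\ge\frac1{2D\Lambda}.$$
By the Chernoff bound, $\sum_h\varphi(y_h)^+\ge r/(4D\Lambda)$ except with probability $\exp(-r/(16D\Lambda^2))$.

Take a union bound over a $1/(8D\Lambda^2)$-net of the dual unit sphere, of size at most $(24D\Lambda^2)^D$. For large $C_1$, with probability at least $1-e^{-D}$, every $\varphi$ of dual norm $1$ satisfies
$$\sum_h\varphi(y_h)^+\ge\frac r{8D\Lambda}\ge2D\Lambda.$$
The left side is the support function of the convex set $\{\sum_hx_hy_h:x\in[0,1]^r\}$, so this set contains $z$. A vertex of the polytope $\{x\in[0,1]^r:\sum_hx_hy_h=z\}$ has at most $D$ fractional coordinates. Setting them to zero changes the sum by at most $D\Lambda$. ∎

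**Theorem 6.** *Let $m\ge1$, $\varepsilon,\delta\in(0,1)$ and $D=\lceil C(m+\log(2n\ell/(\varepsilon\delta)))\rceil$. Fix the layer dimensions of the targets. There is an architecture of depth $\ell(D+1)$ and width $O(nD^7)$ such that, with uniform weights on $[-1,1]$, the following holds with probability at least $1-\delta$.*

*For all targets $F_1,\dots,F_m$ there are masks such that, for every $b\in\mathbb N\cup\{\infty\}$, the subnetwork with all layers quantized by $R_b$ $\varepsilon$-approximates $F_{\min(b,m)}$. The gains depend only on $b$, $m$, $D$ and the layer.*

*Proof.* Each target layer is replaced by a block of $D+1$ layers. The first $D$ have gain $\kappa_b=(1-2^{-b})^{-1}$, and the last has gain $2^{m+1-D}$. Let $r$ be as in Lemma 9.

**Step 1: large weights.** Call a weight $w$ *large* if $w\ge1-1/D$, which has probability $1/(2D)$. For such a weight put $f_b=\kappa_bR_b(w)\le1$. If $2^{1-b}\ge1/D$, then $w$ is in the top cell and $f_b=1$. Otherwise $f_b\ge w-2^{-b}\ge1-2/D$. Also $|f_b-w|\le2\cdot2^{-b}$, so $|f_b-f_{b-1}|\le6\cdot2^{-b}$.

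Since $(1-2/D)^D\ge1/16$, a product of $D$ such sequences is regular. So is any average of such products.

**Step 2: copies at every scale.** We use the doubling idea of Sreenivasan et al. (2022). For each input $j$, sign $\tau$ and scale $d\in\{0,\dots,D-1\}$, reserve a group with $4Dr$ neurons in layer $1$ and $r$ neurons in each of layers $2,\dots,D$.

In layer $1$, keep $r$ neurons whose weight $v$ from input $j$ makes $\tau v$ large, and keep only that incoming weight. For $1\le t<D$, each neuron of layer $t+1$ keeps large incoming weights from the $r$ retained neurons of its group in layer $t$. It keeps two such weights if $t\le d$, and one otherwise. By the Chernoff bound, each of these selections is impossible with probability at most $e^{-r/(16D)}$.

Each neuron $h$ in layer $D$ of the group is reached by exactly $2^d$ paths. At bit-width $b$ it therefore outputs
$$2^dc_{h,b}\,\sigma(\tau x_j),$$
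where $(c_{h,b})_b$ is regular by Step 1. The width is at most $8nD^2r=O(nD^7)$.

Condition on the first $D$ layers. For each output $i$ and each group, apply Lemma 9 to the weights $u_h$ from that group to $i$. Over all blocks, the total failure probability is at most
$$2n\ell D(1+Dr)e^{-r/(16D)}+2n^2\ell De^{-D}\le\delta.$$
None of these events involves the targets.

**Step 3: the last layer.** Let $W_1,\dots,W_m$ be the target matrices for this block. Fix $(i,j,\tau)$ and put
$$z_b=\tau\,2^{D-m-1}\big(W_{\min(b,m)}\big)_{ij}.$$
This sequence is constant for $b\ge m$, so $\|(z_b)_{b\le D}\|_*\le2^D$.

Process the scales $d=D-1,\dots,0$, starting with residual $(z_b)_{b\le D}$. Suppose the residual has norm at most $2^{d+1}D\Lambda$, as it does initially. Apply Lemma 9 to $2^{-d}$ times the residual, and keep the selected edges from group $(j,\tau,d)$ to output $i$. The new residual has norm at most $2^dD\Lambda$. At the end,
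$$\Big|\sum_d2^d\sum_{h\text{ kept}}c_{h,b}R_b(u_h)-z_b\Big|\le D\Lambda\qquad\text{for all }b\le D.$$

For $b>D$, including $b=\infty$, each term $c_{h,b}R_b(u_h)$ differs from its value at $b=D$ by at most $7D2^{-D}$. The double sum therefore changes by at most $7Dr$.

So at every bit-width, the coefficient of $\sigma(\tau x_j)$ in output $i$ differs from $\tau(W_{\min(b,m)})_{ij}$ by at most
$$2^{m+1-D}(D\Lambda+7Dr)\le\frac{\varepsilon}{4n\ell}.$$
For each $\tau$, the error matrix has spectral norm at most $\varepsilon/(4\ell)$. The block thus approximates $W_{\min(b,m)}$ with relative error at most $\varepsilon/(2\ell)$, and Lemma 4 completes the proof. ∎

## D Related Work

### D.1 Pruning

**Real weights.** Malach et al. (2020) proved the strong lottery ticket hypothesis with polynomial over-parameterization. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error logarithmic, and Burkholz (2022) reduced the depth to $\ell+1$. The lower bound of Pensia et al. counts masks and gives a logarithmic factor at constant depth. Theorem 5 gives a polynomial factor at every depth, under the added requirement of robustness.

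**Discrete weights.** Sreenivasan et al. (2022) improved the binary theorem of Diffenderfer & Kailkhura (2021) to polylogarithmic over-parameterization. Kumar & Natale (2025; 2026) treat weights drawn from a finite grid. In each of these results the mask is chosen for one format.

### D.2 Quantization

Yu et al. (2019), Alizadeh et al. (2020) and Shkolnik et al. (2020) train models to tolerate several bit-widths or step sizes. Hong et al. (2021) train models whose behavior changes when they are quantized. Theorem 6 shows that pruning alone can produce either effect across bit-widths.

### D.3 Other Related Directions

Lemmas 1, 2 and 7 adapt the known arguments credited where they are stated, and Lemma 6 is quoted. Step 3 of Lemma 3 is a matrix-valued form of the Koksma–Hlawka inequality. Sharing hidden neurons among outputs follows Pensia et al. (2020).

The decoders of Appendix B resemble locally decodable codes (Katz & Trevisan, 2000) and their approximate real versions (Briët et al., 2014). Here the number of queries is unrestricted, but the recovery sets must fit inside a random pattern. Factoring out a random set of coordinates goes back to Katz and Trevisan. Describing a low-rank object by a few sparse relations before taking a union bound is an idea of Golovnev et al. (2018).
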